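\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cp}{\mathsf{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Reducing the LQG Cost over Noisy Links:\\ A Coding Theorem with a Plant-Independent Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear quadratic Gaussian (LQG) control in which the controller has a noisy sensor of its own and is helped by an encoder that sees the state, but neither the sensor nor the controls. Sabag, Tian, Kostina and Hassibi bounded from below, by a semidefinite program (SDP), the communication needed to meet a cost target. We prove that their bound is achievable up to a factor that does not depend on the plant. The link is any finite-input memoryless channel of positive capacity, without feedback. Its two ends share randomness, the number of channel uses at each time is scheduled independently of all signals, and communication is measured by capacity times the expected number of uses. The noise covariances are nonsingular. The horizon is finite or, for stabilizable time-invariant plants with positive definite weights, infinite. The minimal communication is then at most $1+c(\ln(2d)/d)^{1/3}$ times the SDP value $\cI$, where $d\ge1$ is an effective rank of the SDP solution and $c$ depends only on the size of the input alphabet. For binary inputs the factor never exceeds $900$. The SDP therefore has the correct order even at vanishing rates, and it is asymptotically exact as $d$ grows. In the time-invariant case, a link that is used equally often at every step needs only $\cI+O(\sqrt{(\cI+1)\ln\kappa})$ nats of capacity per step, where $\kappa$ bounds the dimension and the conditioning of the problem. The codes are random tree codes, and their complexity is not constrained.
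\end{abstract}

\section{Introduction}
A central question in networked control is how much communication is needed for a given level of performance. For linear plants with Gaussian noise and quadratic cost, directed information provides a lower bound \cite{TSM,KH} that can be computed by semidefinite programming \cite{Tanaka}. Sabag, Tian, Kostina and Hassibi \cite{Sabag} extended this computation to a controller that has measurements of its own, so that the link serves to improve on the classical LQG cost. They also showed that their bound does not change when these measurements are revealed to the encoder. In this paper we ask whether the bound describes what codes can do when the measurements are not revealed and the link is noisy.

There are two obstacles. The first is that the usual schemes quantize the controller's estimation error. Here the encoder does not know that error, since it sees neither the controller's sensor nor the channel output. It must resort to binning \cite{WZ} with no delay. Binning sometimes fails, and an unstable plant amplifies each failure. The second obstacle is that the usual schemes pay an overhead at every time step. The bound of \cite{Sabag}, however, can be arbitrarily small even for an unstable plant. This happens when the cost target is close to the classical LQG cost, and also when the plant is sampled quickly. An additive guarantee then does not determine even the order of the required communication.

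Our main result is a multiplicative guarantee. We assume nonsingular noise covariances, a finite-input memoryless channel without feedback, and shared randomness. The channel uses are scheduled independently of the signals, and we count their expected number. Under these assumptions the minimal communication is within a constant factor of the SDP value. The factor depends on the channel only through the size of its input alphabet. It does not depend on the plant, its dimension, the controller's sensor, the horizon or the cost target. Moreover, the factor tends to one as the effective rank of the SDP solution grows, and this requires no independence between the modes of the plant. The result holds for time-varying plants over a finite horizon, and for stabilizable time-invariant plants with positive definite weights over an infinite horizon. In the latter case we also treat links that are used the same number of times at every step, including the power-constrained Gaussian channel, with a gap of square-root form.

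The closest earlier result is that of Cuvelier and Tanaka \cite{CT}. They give an additive gap, linear in the dimension, for variable-length codes on a noiseless link when the encoder also knows the side information. Without side information, additive gaps for such codes appear in \cite{TanakaISIT,KH}. Atay, Chandrasekaran and Kostina \cite{Atay} recently obtained a gap that is logarithmic in the directed information, plus a constant per step, for general nonlinear plants. At high rates these gaps are smaller than ours, but they rely on the encoder knowing everything that the controller knows. For side information at the decoder only, Lev and Khina \cite{LK} gave a sharper lower bound for scalar tracking, and in \cite{LK2} they studied schemes for scalar plants over Gaussian channels. The recent papers \cite{LTK,LiKim} extend the lower bound of \cite{Sabag} to several sensors and to partial observations. Binning across many independent copies of a source is analyzed in \cite{CEO}. Over noisy channels, tree codes were used for stabilization in \cite{SM,SH}, and for scalar LQG control in \cite{Khina}. We are not aware of an earlier bound on the ratio between the operational communication and the SDP value that is uniform over plants and cost targets, even for a noiseless link without side information.

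The construction uses several known ideas. Exact simulation of a test channel with a Poisson process, and its use for binning, are due to Li and El Gamal \cite{LE} and Li and Anantharam \cite{LA}. Sequential binning appears in \cite{DCS}, and our error bound is of Gallager's type \cite{Gallager}. The analysis of randomly timed measurements follows the concavity argument of Sinopoli et al.\ \cite{Sinopoli}. Our encoder is a likelihood encoder \cite{SCP} whose weights have the invariance property of Ruelle's cascades \cite{Panchenko}. The new step is to bound the whole effect of decoding errors, in the semidefinite order, by that of slightly weakening the measurements and discarding a random number of the latest ones. Both losses can be repaid by a relative increase of the rate, so no norm of a system matrix enters the factor.

Section~\ref{sec:setting} defines the problem. Section~\ref{sec:results} states the results and describes the code, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:proofs} contains the proofs.

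\section{The setting and problem definition}\label{sec:setting}
Logarithms are natural, and $\vx^t=(\vx_1,\dots,\vx_t)$. The state $\vx_t\in\mathbb R^n$ and the controller's measurement obey
\begin{align}\label{eq:plant}
\vx_{t+1}=A_t\vx_t+B_t\vu_t+\mathbf w_t,\qquad \vy_t=C_t\vx_t+\mathbf v_t .
\end{align}
The vectors $\vx_1\sim\mathcal N(0,P_{1|0})$, $\mathbf w_t\sim\mathcal N(0,W_t)$ and $\mathbf v_t\sim\mathcal N(0,V_t)$ are independent, and their covariances are positive definite. The case $C_t=0$ is allowed. The cost is
\begin{align}
J_T=\sum_{t=1}^T\E\big[\vx_{t+1}^{\tr}Q_t\vx_{t+1}+\vu_t^{\tr}R_t\vu_t\big],\qquad Q_t\succeq0,\ R_t\succ0 .
\end{align}
Starting from $S_T=Q_T$, let
\begin{align}\label{eq:riccati}
K_t&=(B_t^{\tr}S_tB_t+R_t)^{-1}B_t^{\tr}S_tA_t,\qquad \Theta_t=K_t^{\tr}(B_t^{\tr}S_tB_t+R_t)K_t,\nonumber\\
S_{t-1}&=A_t^{\tr}S_tA_t-\Theta_t+Q_{t-1}.
\end{align}
If $\Gamma_{\min}$ is the optimal cost under full state observation, completion of squares gives
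\begin{align}\label{eq:squares}
J_T=\Gamma_{\min}+\sum_{t=1}^T\E\big[(\vu_t+K_t\vx_t)^{\tr}(B_t^{\tr}S_tB_t+R_t)(\vu_t+K_t\vx_t)\big].
\end{align}
We consider targets $\Gamma>\Gamma_{\min}$.

The link is a memoryless channel with $M<\infty$ inputs, an arbitrary output space and capacity $\cp>0$ nats per use. Examples with $M=2$ are the noiseless bit pipe and the binary symmetric, binary erasure and binary-input Gaussian channels. A \emph{code} consists of the following.
\begin{itemize}
\item Shared randomness $\omega$, independent of $\vx_1$ and of the plant, sensor and channel noises.
\item A schedule of integers $\ell_t=\ell_t(\omega)\ge0$.
\item An encoder that maps $(\omega,\vx^t)$ to $\ell_t$ channel inputs at time $t$. The resulting outputs are denoted by $\vb_t$.
\item A controller that maps $(\omega,\vy^t,\vb^t)$ to $\vu_t$.
\end{itemize}
Since the schedule does not depend on the signals, neither timing nor message length carries information. The quantity of interest is
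\begin{align}\label{eq:op}
\cR(\Gamma)=\inf\Big\{\cp\sum_{t=1}^T\E[\ell_t]\ :\ J_T\le\Gamma\Big\}.
\end{align}
Where stated, we also allow the \emph{Gaussian channel} with a deterministic schedule. It has real inputs, additive standard normal noise, and a bound on the second moment of each input.

To state the lower bound, define the Kalman update for the controller's own sensor by
\begin{align}
\cF_t(P)=\big((A_{t-1}PA_{t-1}^{\tr}+W_{t-1})^{-1}+C_t^{\tr}V_t^{-1}C_t\big)^{-1},\qquad t\ge2,
\end{align}
and let $\cF_1$ be the constant map with value $(P_{1|0}^{-1}+C_1^{\tr}V_1^{-1}C_1)^{-1}$. Set
\begin{align}\label{eq:sdp}
\cI(\Gamma)=\min\Big\{\sum_{t=1}^T\frac12\ln\frac{\det\cF_t(P_{t-1})}{\det P_t}\ :\ 0\prec P_t\preceq\cF_t(P_{t-1}),\ \ \sum_{t=1}^T\Tr(\Theta_tP_t)\le\Gamma-\Gamma_{\min}\Big\}.
\end{align}
This is the program of \cite[Th.~2]{Sabag} with its auxiliary variables eliminated. That theorem shows that $\sum_tI(\vx^t;\vf_t|\vf^{t-1},\vy^t)\ge\cI(\Gamma)$ whenever $\vf_t$ is generated from $(\vx^t,\vf^{t-1})$, $\vu_t$ is generated from $(\vf^t,\vy^t,\vu^{t-1})$, and $J_T\le\Gamma$. For a code, take $\vf_1=(\omega,\vb_1)$ and $\vf_t=\vb_t$ for $t\ge2$. By data processing, the $t$th term is at most $\cp\,\E[\ell_t]$. Hence
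\begin{align}\label{eq:converse}
\cR(\Gamma)\ge\cI(\Gamma).
\end{align}

\section{Results}\label{sec:results}
We first show that a code can reproduce any feasible sequence of error covariances. We then deduce the coding theorem, describe the code, and pass to the infinite horizon. Throughout, $c_M$ denotes a finite constant that depends only on $M$. Its value may differ between statements.

\subsection{Realizing a sequence of covariances}
A \emph{plan} is a finite or infinite sequence of pairs $(P_t,F_t)$ such that
\begin{align}\label{eq:plan}
0\prec P_t\preceq F_t,\qquad \cF_t(P_{t-1})\preceq F_t .
\end{align}
Every feasible point of \eqref{eq:sdp} gives a plan with $F_t=\cF_t(P_{t-1})$. Write the eigenvalues of $P_t^{-1}F_t$ as $e^{2r_{t,i}}$, $i=1,\dots,n$, and put
\begin{align}
I_t=\sum_i r_{t,i}=\frac12\ln\frac{\det F_t}{\det P_t},\qquad r_t=\max_i r_{t,i}.
\end{align}
Thus $I_t$ is the information that the plan asks for at time $t$, and $r_t$ is the largest part of it that goes to one direction.

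\begin{theorem}[Covariance realization]\label{th:plan}
Fix a plan and $\delta\in(0,1/8]$, and let
\begin{align}\label{eq:gamma}
\gamma=\frac{M^\delta}{1-\delta},\qquad \rho_t=\frac{2r_t+\ln(90/\delta^3)}{\delta}.
\end{align}
In each of the two cases below there are an encoder and an estimator $\hat\vx_t(\omega,\vy^t,\vb^t)$ whose error $\ve_t=\vx_t-\hat\vx_t$, under the control $\vu_t=-K_t\hat\vx_t$ with any gains $K_t$, satisfies
\begin{align}\label{eq:realize}
\E[\ve_t\ve_t^{\tr}]\preceq P_t\qquad\text{for every }t .
\end{align}
\begin{enumerate}
\item[(i)] The schedule is any deterministic sequence with $\cp\,\ell_t\ge\gamma[(1+24\delta)I_t+\rho_t]$. This case also holds for the Gaussian channel, with $M$ replaced by $1$.
\item[(ii)] The schedule is a suitable random one that satisfies, with $p_t=\min\{1,r_t/\delta\}$,
\begin{align}\label{eq:random}
\cp\,\E[\ell_t]\le\gamma\big[(1+24\delta)I_t+p_t\rho_t\big]+p_t\cp .
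\end{align}
\end{enumerate}
\end{theorem}

Neither the dimension nor the system matrices appear in these rates. In case (ii) the overhead is paid only with probability $p_t$, so it vanishes together with $I_t$.

\subsection{The coding theorem}
If $\cI(\Gamma)>0$, define the \emph{effective rank} of an optimal solution of \eqref{eq:sdp} as
\begin{align}
d=\frac{\sum_tI_t}{\sum_tr_t}\in[1,n].
\end{align}
If $\cI(\Gamma)=0$, set $d=1$.

\begin{theorem}[Finite horizon]\label{th:finite}
For every plant, horizon, finite-input channel and target as in Section~\ref{sec:setting},
\begin{align}\label{eq:main}
\cI(\Gamma)\le\cR(\Gamma)\le\bigg(1+c_M\Big(\frac{\ln 2d}{d}\Big)^{1/3}\bigg)\,\cI(\Gamma).
\end{align}
If $M=2$, then also $\cR(\Gamma)\le900\,\cI(\Gamma)$.
\end{theorem}

The same target $\Gamma$ appears on both sides, so there is no loss in the control cost. We have not tried to optimize the constants. Section~\ref{subsec:notone} shows that the factor cannot be replaced by one and that it has to depend on $M$.

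\subsection{System design}\label{subsec:design}
We now describe the code of Theorem~\ref{th:plan}. In case (i), set $p_t=1$ for all $t$.

\subsubsection{The schedule and the sensors}
Using $\omega$, declare each time $t$ to be an \emph{epoch} with probability $p_t$, independently. The channel is used only at the epochs $t_1<t_2<\cdots$. Let $\eta_t=\delta e^{-2r_t}$. If $p_t>0$, choose $D_t\in\mathbb R^{n\times n}$ such that
\begin{align}\label{eq:D}
\big(F_t^{-1}+D_t^{\tr}D_t\big)^{-1}=F_t-\frac{F_t-P_t}{p_t(1-\eta_t)} .
\end{align}
Lemma~\ref{lem:sensors} below shows that this is possible. The \emph{nominal filter} is the Kalman filter that observes $\vy_t$ at all times, and $D_t\vx_t$ in standard Gaussian noise at the epochs. Let $\Sigma_t^+$ be its error covariance just after $\vy_t$ is processed, and put
\begin{align}
\tilde I_t=\tfrac12\ln\det(\Id+D_t\Sigma_t^+D_t^{\tr}).
\end{align}
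These quantities depend only on the set of epochs. At each epoch we require
\begin{align}\label{eq:budget}
\cp\,\ell_t\ge\gamma\Big[\frac{1+8\delta}{1-\delta}\,\tilde I_t+\rho_t\Big].
\end{align}
The code will simulate the slightly stronger sensors $H_l=(1-\delta)^{-1/2}D_{t_l}$.

\subsubsection{The encoder}
Let $q$ be a capacity-achieving input distribution, and let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. The shared randomness contains a tree with one generation per epoch. The children of each node of generation $l-1$ are the points $(\vf,\tau,\vc)$ of an independent Poisson process with intensity
\begin{align}\label{eq:intensity}
d\vf\;d\tau\;q^{\otimes\ell_{t_l}}(d\vc),\qquad \vf\in\mathbb R^n,\ \tau>0 .
\end{align}
The encoder starts at the root. At time $t_l$ it moves to child $i$ of its current node with probability
\begin{align}\label{eq:select}
\pi_i\ \propto\ \big(\varphi(\vf_i-H_l\vx_{t_l})/\tau_i\big)^2,
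\end{align}
and sends the codeword $\vc_i$. The randomness for this choice is a part of $\omega$ that the controller ignores.

\subsubsection{The controller}
Let $\vx_1^u=0$ and $\vx_{t+1}^u=A_t\vx_t^u+B_t\vu_t$. The controller subtracts $C_t\vx_t^u$ from $\vy_t$, and $H_l\vx_{t_l}^u$ from the label $\vf$ of each node of generation $l$. It then works with the \emph{reference model}, in which $\vu_t\equiv0$ and
\begin{align}\label{eq:reference}
\vf_l=H_l\vx_{t_l}+\vm_l,\qquad \vm_l\sim\mathcal N(0,\Id)\ \text{independent}.
\end{align}
Suppose that there have been $k$ epochs up to and including time $t$. In the reference model, let
\begin{align}\label{eq:zeta}
\Xi_l=\Cov(\vf_l|\vf^{l-1},\vy^t),\qquad \zeta_l=\Xi_l^{-1/2}\big(\vf_l-\E[\vf_l|\vf^{l-1},\vy^t]\big),\qquad l\le k.
\end{align}
Both $\zeta_l$ and $\E[\vx_t|\vf^k,\vy^t]$ are linear functions of $(\vf^k,\vy^t)$. For a path $\nu=(\vf_l,\tau_l,\vc_l)_{l\le k}$ from the root, denote their values at the labels of $\nu$ by $\zeta_l(\nu)$ and $\hat\vx(\nu)$. Let $\lambda(\vc,\vb)$ be the density of the channel output given $\vc$, relative to the output law under independent inputs drawn from $q$. The \emph{score} of $\nu$ is
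\begin{align}\label{eq:score}
\prod_{l=1}^k\chi_l(\nu)\,\lambda(\vc_l,\vb_{t_l}),\qquad \chi_l(\nu)=\min\big\{1,\ \varphi(\zeta_l(\nu))/\tau_l\big\}^2 .
\end{align}
The controller finds a path $\hat\nu$ of largest score, breaking ties by the lexicographic order of $(\tau_1,\dots,\tau_k)$. It sets $\hat\vx_t=\vx_t^u+\hat\vx(\hat\nu)$. The search is repeated at every time, so earlier decisions can be revised.

\subsection{The infinite-horizon setting}
Let all matrices be time-invariant, with $(A,B)$ stabilizable and $Q\succ0$. Let $S$, $K$ and $\Theta$ be the stabilizing stationary solution of \eqref{eq:riccati}, so that $\Gamma_{\min}=\Tr(SW)$. Define $\cR(\Gamma)$ as in \eqref{eq:op}, with both the communication and the cost replaced by the upper limits of their time averages. Write $\cF$ for $\cF_t$, $t\ge2$, and set
\begin{align}\label{eq:sdpinf}
\cI(\Gamma)=\min\Big\{\frac12\ln\frac{\det\cF(P)}{\det P}\ :\ 0\prec P\preceq\cF(P),\ \ \Tr(\Theta P)\le\Gamma-\Gamma_{\min}\Big\}.
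\end{align}
By \cite[Th.~3]{Sabag}, this is a convex program, and its value is the least conditional directed information rate at average cost $\Gamma$. Hence \eqref{eq:converse} continues to hold. For feasible $P$, the relations $P\preceq APA^{\tr}+W$ and $S=A^{\tr}SA-\Theta+Q$ give
\begin{align}\label{eq:bounded}
\Tr(QP)\le\Tr(\Theta P)+\Tr(SW)\le\Gamma .
\end{align}
The objective diverges as $P$ becomes singular, so the minimum is attained.

\begin{theorem}[Infinite horizon]\label{th:infinite}
Under these assumptions, let $\Gamma>\Gamma_{\min}$, write $\cI=\cI(\Gamma)$, and let $P$ be optimal in \eqref{eq:sdpinf}. Let $e^{2r}$ be the largest eigenvalue of $P^{-1}\cF(P)$, and let $d=\cI/r$, or $d=1$ if $\cI=0$.
\begin{enumerate}
\item[(a)] Both bounds of Theorem~\ref{th:finite} hold.
\item[(b)] Suppose that the channel is used exactly $\ell$ times at every step. Average cost $\Gamma$ is attainable only if $\cp\,\ell\ge\cI$, and it is attainable if
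\begin{align}\label{eq:fixed}
\cp\,\ell\ge\cI+c_M\sqrt{(\cI+1)\big(r+\ln(\cI+2)\big)} .
\end{align}
This part also holds for the Gaussian channel, with an absolute constant in place of $c_M$.
\end{enumerate}
\end{theorem}

Since $r\le\cI$, the right side of \eqref{eq:fixed} is at most $c_M(\cI+1)$. A varying schedule is therefore needed for the constant factor only when $\cI<1$. The dependence on the optimizer can be traded for a logarithmic dependence on the problem data.

\begin{corollary}\label{co:kappa}
In the setting of Theorem~\ref{th:infinite}(b), let $\kappa\ge2$ be an upper bound on
\begin{align*}
n,\quad\|A\|,\quad\|W\|,\quad\|W^{-1}\|,\quad\|C^{\tr}V^{-1}C\|,\quad\|Q^{-1}\|,\quad\Gamma,\quad\Tr(\Theta)/(\Gamma-\Gamma_{\min}),
\end{align*}
where the norms are spectral norms. Then average cost $\Gamma$ is attainable whenever
\begin{align*}
\cp\,\ell\ge\cI+c_M\sqrt{(\cI+1)\ln\kappa}.
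\end{align*}
\end{corollary}

\section{Examples}\label{sec:examples}
\subsection{Fast sampling}
Consider a scalar plant sampled with period $h$, so that $A=1+\alpha h$, $W=h$ and $C^2/V=\sigma h$. Let $P$ be a target error variance for which $\alpha+1/(2P)-\sigma P/2>0$. For small $h$ we have $P\le\cF(P)$, and
\begin{align}
\frac12\ln\frac{\cF(P)}{P}=h\Big(\alpha+\frac1{2P}-\frac{\sigma P}{2}\Big)+O(h^2).
\end{align}
The information per unit time thus has a finite limit as $h\to0$. An upper bound with a constant overhead per sample diverges like $1/h$. The code of Section~\ref{subsec:design} attains variance $P$ over any binary-input channel with at most $900$ times this information, uniformly in $h$.

\subsection{Large coupled plants}
Consider time-invariant problems of growing dimension $n$ for which $\kappa$ is polynomial in $n$ and $\cI$ is at least proportional to $n$. The second condition holds, for instance, if $\cF(0)\succeq f_0\Id$, $\Theta\succeq\theta_0\Id$ and $\Gamma-\Gamma_{\min}\le nf_0\theta_0/2$ with $f_0,\theta_0>0$. Indeed, the arithmetic--geometric mean inequality then gives $\det P\le(f_0/2)^n$, so $\cI\ge(n/2)\ln2$. By Corollary~\ref{co:kappa}, a capacity of
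\begin{align}
\cI\cdot\Big(1+O\big(\sqrt{(\ln n)/n}\,\big)\Big)
\end{align}
per step suffices. The coupling between the coordinates is arbitrary, and $(A,C)$ need not be detectable. For a scalar plant, stabilization over a noisy channel is governed by anytime capacity rather than Shannon capacity \cite{SM}. For these large plants, Shannon capacity determines the attainable cost to first order in the rate.

\subsection{The factor is larger than one}\label{subsec:notone}
Take a noiseless $M$-ary link and a scalar problem with $T=1$, $P_{1|0}=1$, $C_1=0$ and $\Theta_1>0$. For $\Gamma=\Gamma_{\min}+(1-\epsilon)\Theta_1$ we have $\cI(\Gamma)=-\frac12\ln(1-\epsilon)$. When $\ell_1=0$ the control is independent of $\vx_1$, and the excess cost in \eqref{eq:squares} is at least $\Theta_1$. Hence $\Pr(\ell_1\ge1)\ge\epsilon$, and
\begin{align}
\liminf_{\epsilon\to0}\ \cR(\Gamma)/\cI(\Gamma)\ge2\ln M>1 .
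\end{align}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{th:plan} (Covariance realization)}
The proof compares the code with a nominal filter that has lost its latest measurements. Fix $t$, and let $k$ be the number of epochs up to $t$. For $0\le j\le k$, let $\Sigma_t^{[j]}$ be the error covariance of $\vx_t$ given $\vy^t$ and the nominal measurements of the first $j$ epochs only. It decreases with $j$. Put $\beta_0=0$, $\beta_{k+1}=1$ and $\beta_j=\eta_{t_j}\cdots\eta_{t_k}$ for $1\le j\le k$, and define the mixture
\begin{align}\label{eq:mixture}
\bar\Sigma_t=\sum_{j=0}^k(\beta_{j+1}-\beta_j)\,\Sigma_t^{[j]}\ \succeq\ \Sigma_t^{[k]} .
\end{align}
Since $\eta_t\le1/8$, the weights satisfy
\begin{align}\label{eq:weights}
\beta_j-\beta_{j-1}\ge\tfrac78\,\beta_j,\qquad 1\le j\le k .
\end{align}

\begin{lemma}[The sensors]\label{lem:sensors}
Equation \eqref{eq:D} has a solution. With expectation taken over the set of epochs,
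\begin{align*}
\E[\bar\Sigma_t]\preceq P_t,\qquad \E\big[\tilde I_t\,\mathbf 1\{t\text{ is an epoch}\}\big]\le\frac{I_t}{1-3\delta}.
\end{align*}
\end{lemma}

\begin{lemma}[The tree code]\label{lem:tree}
Fix the set of epochs and assume \eqref{eq:budget} at each of them. Then a path of largest score exists almost surely, and $\E[\ve_t\ve_t^{\tr}]\preceq\bar\Sigma_t$ for every $t$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:plan}]
The two lemmas give \eqref{eq:realize} whenever \eqref{eq:budget} holds. For $\delta\le1/8$,
\begin{align*}
\frac{1+8\delta}{(1-\delta)(1-3\delta)}\le\frac{1+8\delta}{1-4\delta}\le1+24\delta .
\end{align*}
In case (i) every time is an epoch, so $\tilde I_t$ is deterministic and at most $I_t/(1-3\delta)$. The given schedule therefore satisfies \eqref{eq:budget}. In case (ii), let $\ell_t$ at an epoch be the least integer that satisfies \eqref{eq:budget}. Taking expectations gives \eqref{eq:random}, in which the last term accounts for rounding.
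\end{proof}

\subsection{Proof of Lemma \ref{lem:sensors}}
If $p_t=0$, then $F_t=P_t$ and $D_t$ is not needed. Suppose that $p_t>0$, and drop the index $t$. Choose coordinates in which $F=\Id$ and $P=\mathrm{diag}(e^{-2r_i})$. The right side of \eqref{eq:D} becomes $\mathrm{diag}(1-h_i)$, where $h_i=(1-e^{-2r_i})/(p(1-\eta))\ge0$. We claim that $h_i<1$ and
\begin{align}\label{eq:hi}
-\frac p2\ln(1-h_i)\le\frac{r_i}{1-3\delta}.
\end{align}
If $p=1$, then $1-h_i=(e^{-2r_i}-\eta)/(1-\eta)>0$. For fixed $\eta$, the left side of \eqref{eq:hi} vanishes at $r_i=0$, and its derivative on $[0,r]$ is $1/(1-\eta e^{2r_i})\le1/(1-\delta)$. If $p=r/\delta<1$, then $h_i\le2r_i/(p(1-\delta))\le2\delta/(1-\delta)$, and $-\ln(1-h_i)\le h_i/(1-h_i)$ gives \eqref{eq:hi}. In both cases the right side of \eqref{eq:D} is positive definite and at most $F$. So $D_t$ exists, and
\begin{align}\label{eq:nominalrate}
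\frac{p_t}2\ln\det(\Id+D_tF_tD_t^{\tr})=-\frac{p_t}2\sum_i\ln(1-h_i)\le\frac{I_t}{1-3\delta}.
\end{align}

Let $\mathcal U_t(X)=(X^{-1}+D_t^{\tr}D_t)^{-1}$. The maps $\cF_t$ and $\mathcal U_t$ are monotone and concave in the semidefinite order, because each is the minimum over a filter gain of monotone affine maps. If $t$ is not an epoch, each covariance in the mixture $\bar\Sigma_{t-1}$ is updated by $\cF_t$ and keeps its weight. Hence $\bar\Sigma_t\preceq\cF_t(\bar\Sigma_{t-1})$. If $t$ is an epoch, these weights are multiplied by $\eta_t$, and a new term $\mathcal U_t(\Sigma_t^+)$ enters with weight $1-\eta_t$. By \eqref{eq:mixture} we have $\Sigma_t^+\preceq\cF_t(\bar\Sigma_{t-1})$, so in this case
\begin{align*}
\bar\Sigma_t\preceq\eta_t\,\cF_t(\bar\Sigma_{t-1})+(1-\eta_t)\,\mathcal U_t\big(\cF_t(\bar\Sigma_{t-1})\big).
\end{align*}
Assume inductively that $\E[\bar\Sigma_{t-1}]\preceq P_{t-1}$. Jensen's inequality and \eqref{eq:plan} give $\E[\cF_t(\bar\Sigma_{t-1})]\preceq F_t$. For $t=1$ this holds with no hypothesis, since $\cF_1$ is constant. Whether $t$ is an epoch is independent of the past, so
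\begin{align*}
\E[\bar\Sigma_t]\preceq F_t-p_t(1-\eta_t)\big(F_t-\mathcal U_t(F_t)\big)=P_t
\end{align*}
by \eqref{eq:D}. We also obtain $\E[\Sigma_t^+]\preceq F_t$. Concavity of $\ln\det$ and \eqref{eq:nominalrate} then give the bound on $\tilde I_t$.\hfill$\square$

\subsection{Three auxiliary lemmas}
The first lemma bounds the fluctuations of a Gaussian information density in terms of its mean, with no dependence on the dimension.

\begin{lemma}\label{lem:gauss}
Let $\zeta$ and $\vm$ be jointly Gaussian vectors of the same dimension, each with law $\mathcal N(0,\Id)$, and let $\Psi=\E[\zeta\vm^{\tr}]$ be invertible. Then, for $|\theta|\le1$,
\begin{align*}
\E\exp\Big(\frac\theta2\big(|\zeta|^2-|\vm|^2\big)\Big)\le|\det\Psi|^{-\theta^2}.
\end{align*}
\end{lemma}
\begin{proof}
After rotating each vector, we may assume that $\Psi=\mathrm{diag}(\psi_i)$ with $0<\psi_i\le1$. The pairs $(\zeta_i,m_i)$ are then independent. The variable $\frac12(\zeta_i-m_i)(\zeta_i+m_i)$ is $\sqrt{1-\psi_i^2}$ times a product of two independent standard normal variables. Its moment generating function at $\theta$ is $(1-\theta^2+\theta^2\psi_i^2)^{-1/2}$. By the weighted arithmetic--geometric mean inequality, this is at most $\psi_i^{-\theta^2}$.
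\end{proof}

\begin{lemma}\label{lem:channel}
For one channel use with input $c\sim q$ and output $b$, we have $\E[\lambda(c,b)^{-\delta}]\le e^{-\delta\cp/\gamma}$.
\end{lemma}
\begin{proof}
Consider a finite input alphabet, and let $\mu$ be the output law. Fix $c$ with $q(c)>0$. Then $\lambda=\lambda(c,\cdot)$ lies in $[0,1/q(c)]$, and on this interval
\begin{align*}
\lambda^{1-\delta}\le1+(1-\delta)(\lambda-1)-\delta(1-\delta)\,q(c)^\delta\,(\lambda\ln\lambda-\lambda+1).
\end{align*}
Indeed, the two sides have the same value and slope at $\lambda=1$, and the second derivative of the left side is the smaller. We have $\int\lambda\,d\mu=1$, and the optimality condition for $q$ gives $\int\lambda\ln\lambda\,d\mu=\cp$. Integrating and averaging over $c$ yields
\begin{align*}
\E[\lambda^{-\delta}]\le1-\delta(1-\delta)\,\cp\sum_cq(c)^{1+\delta}\le1-\delta(1-\delta)M^{-\delta}\cp\le e^{-\delta\cp/\gamma}.
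\end{align*}
For the Gaussian channel, $\ln\lambda=\cp+(\zeta^2-m^2)/2$, where $\zeta$ is the normalized output and $m$ is the noise. Their correlation is $e^{-\cp}$, so Lemma~\ref{lem:gauss} gives the bound $e^{-\delta(1-\delta)\cp}$.
\end{proof}

\begin{lemma}\label{lem:select}
Fix $z\in\mathbb R^n$. Let $(\vf_i,\tau_i,\vc_i)$ be a Poisson process with intensity \eqref{eq:intensity}, and put $\vm_i=\vf_i-z$ and $s_i=\tau_i/\varphi(\vm_i)$. Choose an index $i^*$ with probabilities $\pi_i\propto s_i^{-2}$, and let $\xi=\vm_{i^*}-2\sum_i\pi_i\vm_i$. The law of $(s_{i^*},\vm_{i^*},\vc_{i^*},\xi)$ does not depend on $z$, and the following hold.
\begin{enumerate}
\item[(a)] The variables $s_{i^*}$, $\vm_{i^*}$ and $\vc_{i^*}$ are independent, $\vm_{i^*}\sim\mathcal N(0,\Id)$, the letters of $\vc_{i^*}$ are independent with law $q$, and $\E[s_{i^*}^{1/2}]\le4$.
\item[(b)] $\E[\xi]=0$ and $\E[\xi\xi^{\tr}]=\Id$.
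\item[(c)] Given the chosen point, the mean measure of the other points is at most \eqref{eq:intensity}.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the mapping theorem and the Mecke formula for Poisson processes \cite{LP}. The points $(s_i,\vm_i,\vc_i)$ form a Poisson process whose intensity is the product of $ds$, $\varphi(\vm)\,d\vm$ and the codeword law. Thus $s_1<s_2<\cdots$ is a unit-rate process with independent marks $\vm_i$ and $\vc_i$. In particular, $\sum_is_i^{-2}<\infty$. The choice of $i^*$ does not involve the marks, which gives the laws in (a). Since $\pi_i\le s_1^2/s_i^2$,
\begin{align*}
\E[s_{i^*}^{1/2}]\le\E\Big[s_1^{1/2}+s_1^2\int_{s_1}^\infty s^{-3/2}ds\Big]=\E\big[s_1^{1/2}+2s_1^{3/2}\big]=2\sqrt\pi<4 .
\end{align*}

Given all the $s_i$ and $i^*$, the vector $\xi$ is centered Gaussian with covariance $(1-4\pi_{i^*}+4\sum_i\pi_i^2)\Id$. The average of $\pi_{i^*}$ over $i^*$ is $\sum_i\pi_i^2$. This proves (b).

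For (c), write $o$ for a point, $do$ for the intensity, $w(o)$ for the weight $s^{-2}$ of $o$, and $w_{\rm tot}=\sum_is_i^{-2}$. For any $g\ge0$, the Mecke formula gives
\begin{align*}
\E\sum_{i\ne i^*}g(o_{i^*},o_i)&=\iint g(o,o')\,\E\Big[\frac{w(o)}{w(o)+w(o')+w_{\rm tot}}\Big]do'\,do\\
&\le\iint g(o,o')\,\E\Big[\frac{w(o)}{w(o)+w_{\rm tot}}\Big]do'\,do=\E\int g(o_{i^*},o')\,do' .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}
Fix $t$ and a vector $a\in\mathbb R^n$, and let $k$ be the number of epochs up to $t$. If $k=0$, the controller is a Kalman filter and there is nothing to prove. Let $\nu^*$ be the encoder's path. In the reference model, define
\begin{align*}
\Lambda_j=\Cov(\vx_t|\vf^j,\vy^t),\qquad \sigma_j^2=a^{\tr}(\Lambda_{j-1}-\Lambda_k)a,
\end{align*}
and let $L$ be the matrix that multiplies the stacked vector $\vf^k$ in $\E[\vx_t|\vf^k,\vy^t]$. The effect of a decoding error in the direction $a$ is
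\begin{align*}
\Delta=a^{\tr}\big(\hat\vx(\hat\nu)-\hat\vx(\nu^*)\big).
\end{align*}
We establish four claims in turn.
\begin{enumerate}
\item We may assume that $\vu_t\equiv0$. The labels along $\nu^*$ then follow the reference model exactly.
\item Decoding errors satisfy $\E[\Delta^2]\le\frac\delta6\sum_{j=1}^k\beta_j\sigma_j^2$.
\item Their correlation with the Kalman error satisfies $\big|\E[\Delta\,a^{\tr}(\vx_t-\hat\vx(\nu^*))]\big|\le|L^{\tr}a|\sqrt{\E[\Delta^2]}$.
\item The stronger sensors leave the margin $\Lambda_k+\delta LL^{\tr}\preceq\Sigma_t^{[k]}$.
\end{enumerate}

\underline{Claim 1:}
The signals $\vx_t-\vx_t^u$ and $\vy_t-C_t\vx_t^u$ are those of the uncontrolled plant. Condition on $\vx_1$, on all plant and sensor noises, and on the nodes, encoder choices and channel outputs of the first $l-1$ generations. This determines $\vx_{t_l}^u$. The families of generation $l$ are still independent Poisson processes, and their law is invariant under translation of $\vf$. They therefore keep this law when $H_l\vx_{t_l}^u$ is subtracted from their labels. The probabilities \eqref{eq:select} do not change when the same vector is subtracted from $\vf_i$ and from $H_l\vx_{t_l}$. By induction on $l$, the shifted signals, the shifted tree, the path and the channel outputs have the joint law that they have when $\vu_t\equiv0$. The error $\ve_t$ is the same function of these variables in both cases.

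From now on $\vu_t\equiv0$, so the tree is independent of the plant. Let $(s_l,\vm_l,\vc_l,\xi_l)$ be the variables of Lemma~\ref{lem:select} for the choice made at the $l$th epoch. Their conditional law given the plant and the earlier generations is fixed. These tuples are therefore independent of one another and of the plant. In particular, \eqref{eq:reference} holds along $\nu^*$.

\underline{Claim 2:}
Let $\mathcal P_j$ be the set of paths of length $k$ that first differ from $\nu^*$ at generation $j$. In the reference model the $\zeta_l$ are independent standard Gaussian vectors, and
\begin{align*}
\hat\vx(\nu)=\E[\vx_t|\vy^t]+\sum_{l\le k}G_l\zeta_l(\nu),\qquad G_lG_l^{\tr}=\Lambda_{l-1}-\Lambda_l,
\end{align*}
for deterministic matrices $G_l$. Hence, for $\nu\in\mathcal P_j$,
\begin{align*}
a^{\tr}\big(\hat\vx(\nu)-\hat\vx(\nu^*)\big)=\sigma_j\big(g(\nu)-g^*\big),
\end{align*}
where $g(\nu)$ is the inner product of $(\zeta_j(\nu),\dots,\zeta_k(\nu))$ with a fixed unit vector, and $g^*=g(\nu^*)\sim\mathcal N(0,1)$. Let $Y(\nu)$ be the product of the factors with $l\ge j$ in \eqref{eq:score}. The score of $\nu^*$ is positive almost surely, so $\hat\nu\in\mathcal P_j$ implies $Y(\hat\nu)\ge Y(\nu^*)$. Therefore
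\begin{align}\label{eq:gallager}
\Delta^2\,\mathbf 1\{\hat\nu\in\mathcal P_j\}\le\sigma_j^2\,Y(\nu^*)^{-\delta}\Big(\sum_{\nu\in\mathcal P_j}Y(\nu)\,|g(\nu)-g^*|^{2/\delta}\Big)^\delta .
\end{align}

We first bound the sum over the wrong paths. Condition on $\vx^t$, $\vy^t$, the labels of $\nu^*$ and the channel outputs. By Lemma~\ref{lem:select}(c), the siblings of the $j$th node of $\nu^*$ have mean measure at most \eqref{eq:intensity}. Their descendants are unaffected by the conditioning. So the conditional mean of the sum is at most the integral of the summand against \eqref{eq:intensity} for $l=j,\dots,k$. Integration over $\vc_l$ turns $\lambda$ into $1$. Integration over $\tau_l$ turns $\chi_l$ into $2\varphi(\zeta_l)$. The triangular change of variables from $\vf_l$ to $\zeta_l$ contributes $e^{\iota_l}$, where $\iota_l=\frac12\ln\det\Xi_l\ge0$. The conditional mean is thus at most
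\begin{align*}
\E_{g'}\big[|g'-g^*|^{2/\delta}\big]\prod_{l\ge j}2e^{\iota_l},\qquad g'\sim\mathcal N(0,1).
\end{align*}
The same computation without the factor $|g(\nu)-g^*|^{2/\delta}$ shows that the scores are summable almost surely, so a largest one exists. The $L^{2/\delta}$ norm of $g'$ is at most $\sqrt{2/\delta}$. Jensen's inequality applied to \eqref{eq:gallager} now gives
\begin{align}\label{eq:wrong}
\E\big[\Delta^2\mathbf 1\{\hat\nu\in\mathcal P_j\}\big]\le\sigma_j^2\;\E\Big[\Big(\frac4\delta+2g^{*2}\Big)Y(\nu^*)^{-\delta}\Big]\prod_{l\ge j}2^\delta e^{\delta\iota_l}.
\end{align}

We next bound the factors of the true path. Its codewords and channel outputs are independent of its other labels and of the plant. By Lemma~\ref{lem:channel}, they contribute at most $\prod_{l\ge j}e^{-\delta\cp\ell_{t_l}/\gamma}$ to the expectation in \eqref{eq:wrong}. Along $\nu^*$ we have $\tau_l=s_l\varphi(\vm_l)$, so
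\begin{align}\label{eq:chi}
\chi_l(\nu^*)^{-2\delta}\le1+s_l^{4\delta}\exp\big(2\delta(|\zeta_l|^2-|\vm_l|^2)\big).
\end{align}
For any set $\mathcal S$ of generations, the cross-covariance of $(\zeta_l)_{l\in\mathcal S}$ and $(\vm_l)_{l\in\mathcal S}$ is block triangular with diagonal blocks $\Xi_l^{-1/2}$. This is because $\vm_l$ is independent of $(\vx^t,\vy^t,\vf^{l-1})$. Lemma~\ref{lem:gauss} with $\theta=4\delta$ yields
\begin{align*}
\E\exp\Big(2\delta\sum_{l\in\mathcal S}(|\zeta_l|^2-|\vm_l|^2)\Big)\le\prod_{l\in\mathcal S}e^{16\delta^2\iota_l}.
\end{align*}
The $s_l$ are independent of one another and of these Gaussian vectors, and $\E[s_l^{4\delta}]\le4$ since $4\delta\le1/2$. Expanding the product of \eqref{eq:chi} over $l\ge j$ gives
\begin{align*}
\E\prod_{l\ge j}\chi_l(\nu^*)^{-2\delta}\le\prod_{l\ge j}\big(1+4e^{16\delta^2\iota_l}\big)\le\prod_{l\ge j}5e^{16\delta^2\iota_l}.
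\end{align*}
The $L^2$ norm of $4/\delta+2g^{*2}$ is at most $4/\delta+2\sqrt3\le5/\delta$, and $2^\delta\sqrt5\le3$. By the Cauchy--Schwarz inequality, \eqref{eq:wrong} becomes
\begin{align}\label{eq:depth}
\E\big[\Delta^2\mathbf 1\{\hat\nu\in\mathcal P_j\}\big]\le\frac{5\sigma_j^2}{\delta}\prod_{l\ge j}3\exp\Big(\delta(1+8\delta)\iota_l-\frac{\delta\cp\ell_{t_l}}{\gamma}\Big).
\end{align}

The sensors $H_l$ are stronger than the nominal ones, and $\vy^t$ contains $\vy^{t_l}$. Hence $\Xi_l\preceq\Id+H_l\Sigma_{t_l}^+H_l^{\tr}$, and concavity of the logarithm gives $\iota_l\le\tilde I_{t_l}/(1-\delta)$. By \eqref{eq:budget}, the $l$th factor in \eqref{eq:depth} is at most $3e^{-\delta\rho_{t_l}}=\delta^2\eta_{t_l}/30$. There is at least one factor, so \eqref{eq:depth} is at most $\delta\beta_j\sigma_j^2/6$. Summing over $j$ proves the claim.

\underline{Claim 3:}
The orthogonality principle does not apply here, because the nodes that the encoder did not choose also carry information about the state. We use the smoothness of \eqref{eq:select} instead.

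Let $X$ be the stacked vector $\vx^t$. Given $\vy^t$, it is Gaussian with some mean $\bar X$ and a deterministic covariance $\Omega\succ0$. Write \eqref{eq:reference} as $\vf^k=HX+\vm$, and let $\xi$ be the stack of the $\xi_l$. Then
\begin{align}\label{eq:kalman}
X-\E[X|\vf^k,\vy^t]=(\Omega^{-1}+H^{\tr}H)^{-1}\big(\Omega^{-1}(X-\bar X)-H^{\tr}\vm\big),
\end{align}
and $L$ is the last block row of $(\Omega^{-1}+H^{\tr}H)^{-1}H^{\tr}$.

For a fixed tree, let $\Pi(\nu|X)$ be the probability that the encoder follows $\nu$. At each node, the normalizing sum in \eqref{eq:select}, as a function of $z=H_l\vx_{t_l}$, is $e^{-|z|^2}$ times the Laplace transform of a positive measure. Almost surely this transform is finite at all rational $z$, for all of the countably many nodes. By convexity it is then finite everywhere, and hence smooth. Differentiation gives $\nabla_z\ln\pi_i=2\vm_i-2\sum_{i'}\pi_{i'}\vm_{i'}$, so
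\begin{align*}
\nabla_X\ln\Pi(\nu^*|X)=H^{\tr}(\vm+\xi).
\end{align*}
This vector is integrable. Let $\psi$ be a bounded function of the tree, $\nu^*$, $\vy^t$ and the channel outputs. Given the tree and the path, the outputs do not depend on $X$. We may therefore integrate by parts in $X$ for each fixed tree, path and $\vy^t$, and then sum over the paths. This gives
\begin{align*}
\E\big[\psi\,\Omega^{-1}(X-\bar X)\big]=\E\big[\psi\,\nabla_X\ln\Pi(\nu^*|X)\big]=H^{\tr}\,\E[\psi\,(\vm+\xi)].
\end{align*}
Together with \eqref{eq:kalman}, this yields the identity
\begin{align}\label{eq:stein}
\E\big[\psi\,(\vx_t-\hat\vx(\nu^*))\big]=L\,\E[\psi\,\xi].
\end{align}
By Claim 2, $\Delta$ is square integrable, so \eqref{eq:stein} extends to $\psi=\Delta$ by truncation. By Lemma~\ref{lem:select}(b) and independence across generations, $\E[\xi\xi^{\tr}]=\Id$. The Cauchy--Schwarz inequality completes the proof of the claim.

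\underline{Claim 4:}
Let $N=H\Omega H^{\tr}$ and $Z=\Cov(\vx_t,HX|\vy^t)$, so that $L=Z(N+\Id)^{-1}$. The nominal measurements are equivalent to observing $HX$ in white noise of variance $1/(1-\delta)$. Therefore
\begin{align*}
\Sigma_t^{[k]}-\Lambda_k=Z\Big[(N+\Id)^{-1}-\Big(N+\frac{\Id}{1-\delta}\Big)^{-1}\Big]Z^{\tr}\succeq\delta\,Z(N+\Id)^{-2}Z^{\tr}=\delta LL^{\tr},
\end{align*}
where the inequality is checked on each eigenvalue of $N$.

We now combine the claims. Since $a^{\tr}\ve_t=a^{\tr}(\vx_t-\hat\vx(\nu^*))-\Delta$,
\begin{align*}
\E[(a^{\tr}\ve_t)^2]
&\stackrel{(a)}\le a^{\tr}\Lambda_ka+\frac\delta2|L^{\tr}a|^2+\Big(1+\frac2\delta\Big)\E[\Delta^2]\\
&\stackrel{(b)}\le\frac12\,a^{\tr}(\Lambda_k+\delta LL^{\tr})a+\frac12\Big(a^{\tr}\Lambda_ka+\frac78\sum_{j=1}^k\beta_j\sigma_j^2\Big)\\
&\stackrel{(c)}\le\frac12\,a^{\tr}\Sigma_t^{[k]}a+\frac12\sum_{j=0}^k(\beta_{j+1}-\beta_j)\,a^{\tr}\Lambda_ja\\
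&\stackrel{(d)}\le a^{\tr}\bar\Sigma_ta .
\end{align*}
Here $(a)$ uses Claims 1 and 3, $(b)$ uses Claim 2 and $(2+\delta)/6\le7/16$, $(c)$ uses Claim 4 and \eqref{eq:weights}, and $(d)$ uses $\Lambda_j\preceq\Sigma_t^{[j]}$ and \eqref{eq:mixture}. The code does not depend on $a$, so the lemma follows.\hfill$\square$

\subsection{Proof of Theorem \ref{th:finite}}
The lower bound is \eqref{eq:converse}. For the upper bound, apply Theorem~\ref{th:plan}(ii) to the plan given by an optimal solution of \eqref{eq:sdp}. By \eqref{eq:squares} and \eqref{eq:realize},
\begin{align*}
J_T\le\Gamma_{\min}+\sum_t\Tr(\Theta_tP_t)\le\Gamma.
\end{align*}
Using $p_t\le1$, $p_t\le r_t/\delta$ and $\cp\le\ln M$ in \eqref{eq:random}, we get
\begin{align}\label{eq:perstep}
\cp\,\E[\ell_t]\le\gamma(1+24\delta)I_t+\Big[\gamma\Big(\frac2\delta+\frac{\ln(90/\delta^3)}{\delta^2}\Big)+\frac{\ln M}{\delta}\Big]r_t .
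\end{align}
Summing over $t$ gives, for every $\delta\le1/8$,
\begin{align*}
\cR(\Gamma)\le\Big(1+c_M\,\delta+c_M\,\frac{\ln(1/\delta)}{\delta^2d}\Big)\,\cI(\Gamma).
\end{align*}
Choose $\delta=\frac18(\ln(2d)/d)^{1/3}\le\frac18$. Then $\ln(1/\delta)\le4\ln(2d)$, so $\ln(1/\delta)/(\delta^2d)\le2048\,\delta$. This proves \eqref{eq:main}.

For $M=2$, take $\delta=1/8$ in \eqref{eq:perstep}. Then $\gamma<1.25$ and $\ln(90/\delta^3)<10.75$. Since $r_t\le I_t$,
\begin{align*}
\cp\,\E[\ell_t]\le\big[1.25\,(4+16+688)+8\ln2\big]I_t\le900\,I_t .
\end{align*}
Summing over $t$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{th:infinite}}
The lower bounds follow from \cite[Th.~3]{Sabag} and the data processing argument for \eqref{eq:converse}. The upper bounds use only the feasibility of $P$, with $\cI$ read as its objective value.

We first absorb the initial condition into a plan. Choose $\alpha_0\ge1$ such that $\alpha_0\cF(P)$ dominates the value of $\cF_1$. For $\epsilon>0$, let
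\begin{align*}
\alpha_t=\max\{1,e^{-2\epsilon}\alpha_{t-1}\},\qquad P_t=\alpha_tP,\qquad F_t=\alpha_{t-1}\cF(P).
\end{align*}
This is a plan, because $\cF(\alpha P)\preceq\alpha\cF(P)$ for $\alpha\ge1$. It has $I_t\le\cI+n\epsilon$ and $r_t\le r+\epsilon$ at all times, and $(P_t,I_t,r_t)=(P,\cI,r)$ for all large $t$. With $\vu_t=-K\hat\vx_t$, completion of squares and $S\succeq Q$ give
\begin{align*}
J_T\le\Tr\big((S-Q)P_{1|0}\big)+T\,\Tr(SW)+\sum_{t=1}^T\Tr\big(\Theta\,\E[\ve_t\ve_t^{\tr}]\big).
\end{align*}
Every code that satisfies \eqref{eq:realize} for this plan therefore has average cost at most $\Gamma$.

For (a), apply Theorem~\ref{th:plan}(ii). Finitely many steps do not affect a time average, so \eqref{eq:perstep} and the same choices of $\delta$ give both bounds.

For (b), let $\bar r=r+\ln(\cI+2)$, so that $\ln2\le\bar r\le2(\cI+1)$. Choose
\begin{align*}
\delta=\frac1{12}\sqrt{\frac{\bar r}{\cI+1}}\le\frac18 .
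\end{align*}
Then $2r+\ln(90/\delta^3)$ is at most an absolute multiple of $\bar r$. The threshold in Theorem~\ref{th:plan}(i), evaluated at $(\cI,r)$, is thus at most
\begin{align*}
\cI+c_M\big(\delta\,\cI+\bar r/\delta\big)\le\cI+13\,c_M\sqrt{(\cI+1)\,\bar r}.
\end{align*}
Take the constant in \eqref{eq:fixed} strictly larger than this $13\,c_M$. For small enough $\epsilon$, the constant schedule then satisfies Theorem~\ref{th:plan}(i) at every time.\hfill$\square$

\subsection{Proof of Corollary \ref{co:kappa}}
Let $P^\circ=\Id/(2\kappa)$. It is feasible in \eqref{eq:sdpinf}, since $P^\circ\preceq\cF(0)\preceq\cF(P^\circ)$ and $\Tr(\Theta P^\circ)\le\Gamma-\Gamma_{\min}$. Also $\cF(P^\circ)\preceq AP^\circ A^{\tr}+W\preceq3\kappa^2P^\circ$, so its objective value is at most $\frac\kappa2\ln(3\kappa^2)\le\kappa^2$. In particular, $\cI\le\kappa^2$.

Let $P$ be optimal, and put $P'=(1-\kappa^{-2})P+\kappa^{-2}P^\circ$. By convexity, $P'$ is feasible and its objective value is at most $\cI+1$. We have $P'\succeq\Id/(2\kappa^3)$. By \eqref{eq:bounded}, $\|P'\|\le\kappa^2$, so $\cF(P')\preceq2\kappa^4\Id$. Hence the largest eigenvalue of $(P')^{-1}\cF(P')$ is at most $4\kappa^7$. For $P'$, the quantity $r+\ln(\cI+2)$ in \eqref{eq:fixed} is therefore at most an absolute multiple of $\ln\kappa$. The proof of Theorem~\ref{th:infinite}(b), applied to $P'$, gives the result.\hfill$\square$

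\section{Conclusions}
We showed that the semidefinite program of \cite{Sabag} determines the communication needed for a given LQG cost up to a factor that is independent of the plant. The encoder needs neither the controller's measurements nor feedback from the channel, and the factor tends to one when the information is spread over many modes. The result assumes shared randomness, a finite-input channel and a schedule of channel uses that may vary in time.

Several questions remain open. We do not know the best constant, or whether the exponent $1/3$ is optimal. Our decoder searches an infinite random tree, and we have not addressed efficient or deterministic codes. Finally, if a channel of very small capacity must be used exactly once per step, Theorem~\ref{th:infinite}(b) leaves an additive constant, and we do not know whether a purely multiplicative bound holds.

\end{document}
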